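# Monotonicity of Multi-Term Floating-Point Adders in Their Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity of multi-term floating-point adders has been studied one addend at a time. We ask what it costs for an order-independent adder to be monotonic in its partial sums, as it must be if it passes them through a monotonic accumulator. We prove that an adder is monotonic in the total of every two addends if and only if it is a nondecreasing function of the exact sum. We then allow a margin, requiring only that the result does not fall when the total of $g$ nonnegative addends grows by more than a factor $\kappa$. Let $W$ be the fixed-point width of the input format. For order-independent adders with relative error at most $1/3$, in a limit of long sums and wide formats, the least possible width is $(1+o(1))W/(1+\log_g\kappa)$ if $\kappa<g$, and $o(W)$ if $\kappa\ge g$. The lower bounds are explicit. An order-independent 16384-term binary64 adder with a monotonic accumulator after its first eight addends needs 2109 bits, even if relative errors of $4\times10^{-5}$ are accepted. Exact accumulation needs 2111.

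## 1 Introduction

The sum $s(x)=x_1+\cdots+x_n$ does not decrease when one addend is increased. It also does not decrease when a *partial sum* is increased, even if some addends within that partial sum go down. The second property is used whenever two computations are compared through their running totals.

Mikaitis [1] divides floating-point multi-term adders into four classes. Classes I and II round the exact sum once, and are both monotonic and independent of the order of the addends. Class III rounds after each addition, which keeps monotonicity but loses order independence. Class IV aligns the addends to the largest exponent in limited precision, which keeps order independence but can lose monotonicity.

Two details of that study suggest a further question. The proof for Class III is an induction on partial sums, so it shows that the result is monotonic in the accumulator. In the counterexample for Class IV, the addend that is increased is the input $c$ of the operation $d=\sum_i a_ib_i+c$. In a long dot product, $c$ is the accumulator.

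Suppose then that an adder is to have the order independence of Class IV and the monotonic accumulator of Class III. Can it be narrower than an exact accumulator, if some accuracy is given up? We show that for long, moderately accurate sums the saving is at most three bits.

### 1.1 An example on current hardware

In the model of Khattak and Mikaitis [2], the NVIDIA A100 adds eight binary16 products to $c$. It truncates the aligned terms to 24 fraction bits and truncates the result to binary32. With $c=2^{25}$, the alignment unit is 2 and the output spacing is 4. The model gives

$$
\begin{aligned}
\text{products }(2,\,2,\,0,\,0,\dots,0):&\quad d=2^{25}+4,\\
\text{products }(2,\,1.75,\,1.75,\,0,\dots,0):&\quad d=2^{25}.
\end{aligned}
$$

The total of the second and third products rises by 75%, yet the result falls. Unlike in the example of [1], the largest exponent does not change.

### 1.2 Accumulator widths in literature

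The long accumulator of Kulisch [3] holds sums exactly and takes about 2100 bits for binary64 [4]. Tao et al. [5] and Desrentes, Dupont de Dinechin, and de Dinechin [6] design correctly rounded units for a fixed number of terms. Cancellation easily explains why correct rounding of long signed sums needs a wide accumulator: later addends can expose any bit of it. That argument does not apply to adders which are only required to be accurate in the absence of cancellation.

Such adders can indeed be narrow. The binned summation of Demmel and Nguyen [7] and Ahrens, Demmel, and Nguyen [8] is order independent with an accumulator of a few words. Alexandridis and Dimitrakopoulos [9] study incremental alignment in hardware, and Mikaitis and Woolfenden [10] analyse the absorption of small addends by a running sum. We know of no earlier lower bound of long-accumulator size that is derived from monotonicity.

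The principle that order and associativity lead to addition goes back to Hölder and is developed in measurement theory [11]. The classical representation theorems use cancellation or solvability axioms that fail under rounding. Our proofs use two other established tools: nonoverlapping expansions [12] and the fooling-set method of communication complexity [13].

### 1.3 Our contributions

1. We prove that monotonicity in pairs of addends characterizes the nondecreasing functions of the exact sum (Theorem 3.1). This is a converse to the monotonicity of Classes I and II.
2. For order-independent adders with error at most $1/3$, we prove explicit width bounds when monotonicity holds with a small margin (Theorem 3.5). Corollary 3.6 applies them to monotonic accumulators.
3. For long sums of nonnegative addends, we find the asymptotically optimal width for every group size and margin (Corollary 3.9). As the margin reaches the group size, the width drops from half a long accumulator to logarithmic size.

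## 2 Background

### 2.1 Floating-point representation

We scale a binary format of precision $p\ge2$ so that its smallest positive subnormal number is 1. Its finite elements then form the set $\mathbb F$ of integers that have at most $p$ significant bits and magnitude below $2^W$, where

$$
W=e_{\max}-e_{\min}+p>p.
$$

Thus $W=277$ for binary32 and $W=2098$ for binary64. We write $\mathbb F_+$ for the nonnegative elements and $u=2^{-p}$. The neighbours of $x$ in $\mathbb F$ are $x^-<x<x^+$, taken to be infinite at the ends of the range.

For $t\ge0$, let $\operatorname{up}(t)$ be the least integer strictly greater than $t$ that has at most $p$ significant bits. The spacing of these integers gives

$$
\operatorname{up}(t)\le(1+2u)t+1,\qquad
\operatorname{up}(t)\le(1+2u)t\quad\text{if }t\ge2^{p-1}. \tag{1}
$$

Also $v-v^-<1+2uv$ for positive $v\in\mathbb F$.

### 2.2 Adders and their width

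An *$n$-term adder* is a function $F:\mathbb F_+^n\to\mathbb R$. We assume that its result does not overflow. Signed addends are used only in Section 3.1, and the lower bounds apply to signed adders by restriction.

The adder is *order independent* if permuting its arguments leaves the result unchanged. It has *error at most $\delta$* if

$$
|F(x)-s(x)|\le\delta\,s(x)\qquad\text{for all }x\in\mathbb F_+^n.
$$

Capital letters denote lists of addends, and $|X|$ is the length of $X$. We write $F(X,Z)$ for the result on the concatenation of $X$ and $Z$, padded with zeros.

To measure width, split a device into two parts. One receives $k$ addends. The other receives the remaining $n-k$ and delivers the result. The *width* $w_k(F)$ is the least number of bits that the parts must exchange in the worst case, over all deterministic protocols with any number of rounds.

A one-pass accumulator needs at least $w_k(F)$ bits of state after $k$ addends. A combinational circuit needs at least $w_k(F)$ wires across such a split. The definition also covers designs that first distribute the largest exponent, as Class IV does. The long accumulator has width at most $W+\lceil\log_2k\rceil$.

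### 2.3 Monotonicity in partial sums

An accumulator may know its partial sum only approximately, so we allow a margin.

**Definition 2.1.** Let $2\le g\le n$ and $\kappa\ge1$. An order-independent adder is *$(g,\kappa)$-monotonic* if

$$
s(V)>\kappa\,s(U)\quad\Longrightarrow\quad F(C,U)\le F(C,V) \tag{2}
$$

whenever $|U|,|V|\le g$ and $|C|\le n-g$.

We say that $F$ has a *monotonic accumulator after $g$ addends* if

$$
F(x)=G\bigl(\alpha(x_1,\dots,x_g),x_{g+1},\dots,x_n\bigr),
$$

where $\alpha$ is real valued and $G$ is nondecreasing in its first argument. Nothing is assumed about the number format of $\alpha$. Every chain of blocks, each monotonic in the accumulator it receives, has this form.

**Lemma 2.2.** *An order-independent adder with error at most $\delta<1$ and a monotonic accumulator after $g$ addends is $(g,\kappa)$-monotonic for $\kappa=(1+\delta)/(1-\delta)$.*

*Proof.* Pad $U$ and $V$ to length $g$. If $s(V)>\kappa s(U)$, then

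$$
F(V)\ge(1-\delta)s(V)>(1+\delta)s(U)\ge F(U).
$$

Hence $\alpha(V)>\alpha(U)$, and so $F(V,C)\ge F(U,C)$ for every $C$. ∎

## 3 Results

### 3.1 Monotonicity in pairs without a margin

Call $F:\mathbb F^n\to\mathbb R$ *monotonic in pairs* if $F(x)\le F(y)$ whenever $s(x)\le s(y)$ and the vectors agree outside two positions.

**Theorem 3.1.** *For $n\ge2$, a function $F:\mathbb F^n\to\mathbb R$ is monotonic in pairs if and only if $F(x)$ is a nondecreasing function of $s(x)$.*

*Proof.* Sufficiency is immediate, so suppose that $F$ is monotonic in pairs. An *exact exchange* replaces two entries by two others with the same total. It preserves $F$, and in particular $F$ is order independent.

We prove by induction on $n$ that $s(x)\le s(y)$ implies $F(x)\le F(y)$. For $n=2$ this is the hypothesis. For $n>2$, fixing one argument and using induction shows that

$$
\text{the implication holds if $x$ and $y$ have an entry in common.} \tag{3}
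$$

We first bring $x$ into a normal form. Among the vectors reachable by exact exchanges, choose one that minimizes $\sum|x_i|$ and, subject to that, maximizes $\sum x_i^2$. Sort it by decreasing magnitude. We claim that

$$
x_i^-<x_i+x_{i+1}<x_i^+ . \tag{4}
$$

If this fails, the signed step $d$ from $x_i$ to its neighbour in the direction given by the sign of $x_{i+1}$ satisfies $|d|\le|x_{i+1}|$. Either $x_{i+1}=-x_i$, or $d$ is a multiple of the unit in the last place of $x_{i+1}$. In both cases $x_{i+1}-d\in\mathbb F$. Exchange the pair for $(x_i+d,\,x_{i+1}-d)$. If the signs differ, this lowers $\sum|x_i|$. If they agree, it preserves that sum and raises $\sum x_i^2$. Either outcome is a contradiction.

The finite gaps $x_i^\pm-x_i$ belong to $\mathbb F$, so (4) and downward induction on $i$ give

$$
x_i^-<x_i+\cdots+x_n<x_i^+. \tag{5}
$$

Put $y$ into the same normal form. There are two cases.

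*Case 1: some $f\in\mathbb F$ satisfies $s(x)\le f\le s(y)$.* By (5), $f\ge x_1$. If $f=x_1$, then (3) gives $F(x)\le F(f)$. Otherwise (3) and monotonicity in pairs give

$$
F(x)\le F(x_1,\,x_1^+-x_1)\le F(f).
$$

The mirrored argument gives $F(f)\le F(y)$.

*Case 2: there is no such $f$.* If $x_1=y_1$, use (3). Otherwise (5) shows that $\{x_1,y_1\}=\{f,f+\Delta\}$ for two neighbours in $\mathbb F$, with both sums strictly between them. The sums are integers, so $\Delta\ge2$ and $\Delta/2\in\mathbb F$.

By (4) and (5), $x_2$ has the sign of $y_1-x_1$, and $|x_2|<\Delta$. If $|x_2|\ge\Delta/2$, then $x_2-(y_1-x_1)\in\mathbb F$, because subtraction of floating-point numbers within a factor two of each other is exact (Sterbenz's lemma [14]). An exact exchange then gives $x$ the entry $y_1$, and (3) applies. The same reasoning applies if $|y_2|\ge\Delta/2$.

In the remaining situation, (5) puts each sum at distance less than $\Delta/2$ from its first entry. Thus $x_1=f$ and $y_1=f+\Delta$, and (3) gives

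$$
F(x)\le F(f,\Delta/2)=F(f+\Delta,-\Delta/2)\le F(y).\qquad∎
$$

### 3.2 Visibility of small addends

With a margin, exact exchanges need not preserve $F$, and another argument is required. In Sections 3.2–3.4, **$F$ is order independent, is $(g,\kappa)$-monotonic, and has error at most $1/3$.** We fix $1\le k<n$ and put

$$
\lambda=\kappa(1+2u),\qquad
\mu=\min\Bigl\{k,\ n-k,\ \Bigl\lfloor\frac{n-g}{2}\Bigr\rfloor\Bigr\}.
$$

An addend $y$ is *visible at $C$* if $F(C)<F(C,y)$. Accuracy makes large addends visible, and monotonicity passes visibility down to small ones.

**Lemma 3.2.** *Let $a\in\mathbb F_+$ and let $t\ge0$ be an integer with $s(X)<(t+1)a$ and $|X|+t+1\le n$. Then $a$ is visible at $X$ extended by at most $t$ copies of $a$.*

*Proof.* With $t+1$ copies appended, the result is at least

$$
\tfrac23\bigl(s(X)+(t+1)a\bigr)>\tfrac43s(X)\ge F(X).
$$

Hence one of the copies raises the result. ∎

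**Lemma 3.3.** *Let $y$ be visible at $C$, where $|C|\le n-g$.*

*(a) Suppose that $\lambda\le1+2^{-r-1}$ and $y\le2^j$, for integers $r\ge1$ and $j\le W$. Then $y'=2^{\max(1,\,j-r)}$ is visible at $C$ extended by one addend.*

*(b) Every $y'\in\mathbb F_+$ with $gy'>\kappa y$ is visible at $C$ extended by at most $g-1$ addends.*

*Proof.* (a) Let $v\le y$ be the least addend visible at $C$, and put $z=v^-\ge0$. Then

$$
\kappa v-z<(\kappa-1+2u)v+1\le(\lambda-1)v+1\le2^{j-r-1}+1\le y'.
$$

Thus $z+y'>\kappa v$. Minimality of $v$ and (2) give

$$
F(C,z)\le F(C)<F(C,v)\le F(C,z,y').
$$

(b) By (2), appending $g$ copies of $y'$ to $C$ gives a result of at least $F(C,y)>F(C)$. One of the copies raises the result. ∎

To turn visibility into a width bound, we build a counter whose unit is visible in every state. A *merge* replaces a nonempty list $U$ of at most $g$ addends by a single addend greater than $\kappa s(U)$.

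**Lemma 3.4.** *Let $y\in\mathbb F_+$ be positive, and let $X_i,Z_i$, for $0\le i<N$, be lists of length at most $\mu$. Suppose that $y$ is visible at every $(X_i,Z_i)$. Suppose also that, for $i<N-1$, zero or more merges turn $(X_i,y)$ into $X_{i+1}$, up to order. Then $w_k(F)\ge\log_2N$.*

*Proof.* Let $|Z|\le\mu$. When $y$ is appended to $(X_i,Z)$, and in each subsequent merge, at most $2\mu\le n-g$ addends are left untouched. Hence (2) gives

$$
F(X_i,Z)\le F(X_i,y,Z)\le F(X_{i+1},Z).
$$

By visibility,

$$
F(X_i,Z_i)<F(X_j,Z_i)\qquad\text{for }i<j. \tag{6}
$$

Give $X_i$ to the first part of the device and $Z_i$ to the second. If the inputs $(X_i,Z_i)$ and $(X_j,Z_j)$ produced the same sequence of exchanged bits, then so would $(X_j,Z_i)$. The second part would return the same result on $(X_i,Z_i)$ and $(X_j,Z_i)$, contrary to (6). There are therefore at least $N$ different sequences, while a protocol that exchanges at most $w$ bits has at most $2^w$. ∎

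### 3.3 Lower bounds for small margins

**Theorem 3.5.** *Under the assumptions of Section 3.2, the following hold.*

*(a) If $\lambda\le1+2^{-r-1}$ for an integer $r\ge2$, then*

$$
w_k(F)\ge(r-1)\min\Bigl\{\mu,\ \Bigl\lfloor\frac{W-1}{r}\Bigr\rfloor\Bigr\}.
$$

*(b) If $\lambda\le1+1/(4W)$ and $\mu\ge W$, then*

$$
w_k(F)\ge W-2+\log_2(\mu-W+2).
$$

*Proof.* We construct a counter with $L$ digits in a radix $B\ge2$, using one addend per digit. Starting from $a_0=2$, define

$$
a_{j,1}=a_j,\qquad
a_{j,d+1}=\operatorname{up}\bigl(\kappa(a_{j,d}+a_j)\bigr)\quad(1\le d<B),\qquad
a_{j+1}=a_{j,B}.
$$

By (1),

$$
a_{j,d+1}+1\le\lambda\bigl((a_{j,d}+1)+(a_j+1)\bigr).
$$

Induction on $d$ gives $a_{j,d}+1\le d\lambda^{d-1}(a_j+1)$, and therefore

$$
a_L<3\,(B\lambda^{B-1})^L. \tag{7}
$$

Fix an integer $T\ge0$. Write each index $0\le i<N=(T+1)B^L$ as

$$
i=tB^L+\sum_{j<L}d_jB^j,\qquad 0\le d_j<B.
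$$

Let $X_i$ consist of $t$ copies of $a_L$ and one addend $a_{j,d_j}$ for each nonzero digit. Then $|X_i|\le L+T$.

Appending $a_0$ and merging increments this counter. A carry $a_j$ that meets a zero digit becomes $a_{j,1}$. A carry that meets $a_{j,d}$ merges with it into $a_{j,d+1}$, which is the next carry if $d+1=B$. Every increment raises the total, so $s(X_i)<(t+1)a_L$.

By Lemma 3.4, it remains to check that $a_L<2^W$ and that $a_0$ becomes visible after each $X_i$ is extended by at most $\mu$ addends.

(a) Take $B=2^{r-1}$ and $T=0$, and let $L$ be the minimum in the statement. We may assume $L\ge1$. Since $\lambda^B\le e^{1/4}<4/3$, (7) gives

$$
a_L<3(2/3)^L2^{rL}\le2^{rL+1}\le2^W.
$$

By Lemma 3.2, $a_L$ is visible at $X_i$. Now $L$ applications of Lemma 3.3(a) lower the exponent from $rL+1$ to 1, using $L\le\mu$ addends. Here $N=2^{(r-1)L}$.

(b) Take $B=2$, $L=W-2$, and $T=\mu-W+1$. Then $|X_i|<\mu$, and (7) gives $a_L<3e^{1/4}2^{W-2}<2^W$. Lemma 3.2 makes $a_L$ visible using at most $T$ addends. Next, $W-1$ applications of Lemma 3.3(a) with $r=1$ make 2 visible. At most $T+W-1=\mu$ addends are used, and $N=(\mu-W+2)2^{W-2}$.

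In both parts, Lemma 3.3 is applied only to lists of length at most $2\mu\le n-g$. ∎

**Corollary 3.6.** *Let an order-independent adder have error at most $\delta$ and a monotonic accumulator after $g\ge2$ addends. If $\delta,u\le1/(20W)$ and $2W\le k\le(n-g)/2$, then*

$$
w_k(F)\ge W+\lceil\log_2k\rceil-3.
$$

*Proof.* Lemma 2.2 applies with $\lambda=(1+\delta)(1+2u)/(1-\delta)\le1+1/(4W)$. Also $\mu=k$ and $k-W+2>k/2$. Theorem 3.5(b) gives $w_k(F)>W+\log_2k-3$, and the width is an integer. ∎

The condition on $u$ holds for binary16, binary32, and binary64.

Part (a) of the theorem is close to optimal for short sums. Let $6\le q\le p$, truncate each addend to $q$ significant bits, and add exactly. This adder is $(g,1+2^{1-q})$-monotonic, and forwarding its first $k$ addends unsummed takes $k(q+\lceil\log_2W\rceil)$ bits. For the same margin, part (a) with $r=q-4$ requires $k(q-5)$ bits whenever $k\le(n-g)/2$ and $k(q-4)<W$. In this range, summing can save little more than the exponent fields.

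### 3.4 A lower bound for large margins

**Theorem 3.7.** *Under the assumptions of Section 3.2, let $E=W-p$. If $\lambda<g$ and $\mu\ge(g-1)\lceil E/\log_2(g/\lambda)\rceil$, then*

$$
w_k(F)\ge\Bigl\lfloor\frac{E}{\log_2(g\lambda)}\Bigr\rfloor\log_2g
>\frac{W-p}{1+\log_g\lambda}-\log_2g.
$$

*Proof.* Put $L=\lfloor E/\log_2(g\lambda)\rfloor$ and $D=\lceil E/\log_2(g/\lambda)\rceil$, so that $L\le D$. Define $a_0=2^{p-1}$ and $a_{j+1}=\operatorname{up}(g\kappa a_j)$. By (1),

$$
a_L\le(g\lambda)^La_0\le2^Ea_0=2^{W-1}.
$$

For $0\le i<g^L$ with radix-$g$ digits $d_j$, let $X_i$ contain $d_j$ copies of $a_j$. Its length is at most $(g-1)L\le\mu$. Since $g$ copies of $a_j$ merge into $a_{j+1}$, these lists form a counter with unit $a_0$. As before, $s(X_i)<a_L$, so $a_L$ is visible at $X_i$ by Lemma 3.2.

Apply Lemma 3.3(b) repeatedly, with

$$
y'=\max\{a_0,\operatorname{up}(\kappa y/g)\}.
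$$

If $\kappa y/g<a_0$, then $y'=a_0$. Otherwise (1) gives $y'\le(\lambda/g)y$. Thus $a_0$ is reached in at most $D$ steps, which use at most $(g-1)D\le\mu$ addends. Lemma 3.4 applies with $N=g^L$. ∎

### 3.5 Adders that attain the bound

Define

$$
\beta=\beta(g,\kappa)=
\begin{cases}
1/(1+\log_g\kappa), & 1\le\kappa<g,\\
0, & \kappa\ge g.
\end{cases}
$$

Our construction uses fixed bins, as in [7], [8]. We combine the bins by taking a maximum, and add a sum of fractional powers to compensate for truncation.

**Theorem 3.8.** *Fix $g\ge2$ and $\kappa\ge1$. For every format, $n\ge g$, and $0<\delta\le1/3$, there is an order-independent adder on $\mathbb F_+^n$ that has error at most $\delta$, is monotonic in each addend, and is $(g,\kappa)$-monotonic. It can be computed in one pass with*

$$
\beta W+O\bigl(\log(nW/\delta)\bigr)
$$

*bits of state between addends. The implied constant depends only on $g$ and $\kappa$.*

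*Proof.* The long accumulator suffices if $\kappa=1$, and also if $W$ is bounded in terms of $g$ and $\kappa$. We therefore assume $\kappa>1$ and $W\ge2/(1-\beta)$.

*Construction.* Put $\theta=\beta+1/W\le(1+\beta)/2<1$. Let $A=2gW$ if $\kappa<g$, and $A=0$ otherwise. Let $R$ be the least integer with

$$
R\ge n/\delta,\qquad An(R/4)^{\theta-1}\le\delta. \tag{8}
$$

Then $\log R=O(\log(nW/\delta))$. For $j\in\mathbb Z$ define

$$
S_j(x)=\sum_i\lfloor x_i/R^j\rfloor,\qquad
\Phi(x)=\sum_i\frac{\lfloor6gWx_i^\theta\rfloor}{6gW},\qquad
\Psi_j=S_j+AR^{-j\theta}\Phi.
$$

Let $\chi(t)=0$ for $t<R/2$, and $\chi(t)=\min\{t,R^2\}$ otherwise. The adder is

$$
F(x)=\sup_{j\in\mathbb Z}R^j\chi\bigl(\Psi_j(x)\bigr).
$$

It is order independent. It is monotonic in each addend because $\chi$ and every $\Psi_j$ are nondecreasing.

*Error.* Clearly $F(0)=0$. For $s(x)>0$, put $t=s(x)/R^j$. Then

$$
t-n<\Psi_j(x)\le t+Ant^\theta.
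$$

By (8), the right side is at most $(1+\delta)t$ when $t\ge R/4$, and is below $R/2$ when $t<R/4$. Hence $F(x)\le(1+\delta)s(x)$. For the $j$ with $R\le t<R^2$, we have $\Psi_j(x)\ge(1-\delta)t\ge R/2$. Hence $F(x)\ge(1-\delta)s(x)$.

*Monotonicity in groups.* Let $|U|,|V|\le g$ and $s(V)>\kappa s(U)$. Each $\Psi_j$ is additive over lists, so it suffices to prove $\Psi_j(V)\ge\Psi_j(U)$. This is immediate if $s(U)=0$, so assume $s(U)\ge1$.

If $\kappa\ge g$, some entry of $V$ exceeds $s(U)$. Thus $S_j(V)\ge\lfloor s(U)/R^j\rfloor\ge S_j(U)$, which suffices because $A=0$.

If $\kappa<g$, subadditivity and concavity of $t^\theta$ give

$$
\Phi(V)\ge s(V)^\theta-\frac1{6W},\qquad
\Phi(U)\le g^{1-\theta}s(U)^\theta.
$$

Since $(g\kappa)^\beta=g$, we have

$$
\kappa^\theta=(g\kappa)^{1/W}g^{1-\theta}\ge\Bigl(1+\frac2{3W}\Bigr)g^{1-\theta}.
$$

It follows that

$$
\Phi(V)-\Phi(U)\ge\frac{s(U)^\theta}{2W}. \tag{9}
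$$

If $s(U)<R^j$, then $S_j(U)=0$ and (9) is enough. Otherwise (9) makes the second term of $\Psi_j$ rise by at least $A/(2W)=g$. The first term falls by at most $g$, because $S_j(V)\ge s(V)/R^j-g\ge S_j(U)-g$.

*State.* Use a flag for the case in which all addends read so far are zero. Otherwise let the largest lie in $[R^e,R^{e+1})$. For $j>e$, the sum $S_j$ is zero. For $j\le e-2$, it is at least $R^2$, so $\chi(\Psi_j)=R^2$ whatever addends follow.

It is therefore enough to store $e$, the integers $S_{e-1},S_e<nR^2$, and, if $A\ne0$, the integer

$$
6gW\Phi\le6gWn2^{\theta W}=12gWn2^{\beta W}.
$$

These data and the next addend determine the next state, and their size is as claimed. ∎

Rounding the result monotonically preserves order independence and both monotonicity properties, at the cost of one further rounding error.

**Corollary 3.9.** *Fix $g\ge2$ and $\kappa\ge1$. Let $p,W,n\to\infty$ with $p=o(W)$, $W=o(n)$, $0<\delta\le1/3$, and $\log(n/\delta)=o(W)$. The least value of $w_{\lfloor n/2\rfloor}(F)$ over order-independent $(g,\kappa)$-monotonic adders on $\mathbb F_+^n$ with error at most $\delta$ is*

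$$
\bigl(\beta(g,\kappa)+o(1)\bigr)W.
$$

*Proof.* Theorem 3.8 gives the upper bound. If $\kappa<g$, then $\lambda\to\kappa$ and $\mu/W\to\infty$, so Theorem 3.7 eventually applies and gives the lower bound. ∎

We have $\beta>1/2$ for every $\kappa<g$, while $\beta=0$ at $\kappa=g$. The jump occurs exactly where the margin guarantees that a single new addend exceeds the whole old group.

## 4 Numerical examples

Table 1 evaluates the lower bounds for $g=8$ and $k=n/2$. The entries come from the formulas above, and no simulation is involved.

**Table 1.** Widths in bits for order-independent $(8,\kappa)$-monotonic adders with error at most $1/3$. The last column is $W+\lceil\log_2k\rceil$.

| Format | $\kappa$ | $n$ | Theorem | Lower bound | Long accumulator |
|---|---|---:|---|---:|---:|
| binary32 | $1+2^{-18}$ | 48 | 3.5(a), $r=16$ | 255 | 282 |
| binary32 | $1.0008$ | 2048 | 3.5(b) | 285 | 287 |
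| binary64 | $1+2^{-42}$ | 112 | 3.5(a), $r=40$ | 2028 | 2104 |
| binary64 | $1.0001$ | 16384 | 3.5(b) | 2109 | 2111 |
| binary64 | $2$ | 16384 | 3.7 | 1533 | 2111 |

By Lemma 2.2, each row also applies to order-independent adders with a monotonic accumulator after eight addends and error at most $(\kappa-1)/(\kappa+1)$. The fourth row is the example in the abstract.

The last row shows how large the violations must be. Take any order-independent 16384-term binary64 adder with error at most $1/3$ and width below 1533 bits. On some nonnegative input, eight addends can be replaced by eight with more than twice their total so that the result falls.

## 5 Discussion

### 5.1 Where the bounds apply

Matrix units compute long dot products by chaining blocks through $c$. Repairing each block so that it is monotonic in $c$ gives the chain a monotonic accumulator. If the complete chain is also order independent and accurate, our bounds apply, whatever arithmetic the blocks use internally.

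For dot products, $W$ can be replaced by $2W-1$. Every nonnegative integer below $2^{2W-1}$ with at most $p$ significant bits is the product of an element of $\mathbb F_+$ and a power of two in $\mathbb F_+$. Fixing one such factorization for each integer turns a dot product unit into an adder for the wider format.

Dynamic programming gives another application. A partial solution is commonly discarded when a competitor has a sufficiently smaller running total. Condition (2) says that this is safe under the computed objective, for every common continuation.

### 5.2 Possible solutions

For long and accurate sums, a designer has three options.

- Give up order independence. Recursive summation has a short monotonic accumulator [1].
- Give up monotonicity in the accumulator. For nonnegative addends, Theorem 3.8 with $\kappa=g$ keeps order independence and monotonicity in each addend with $O(\log(nW/\delta))$ bits.
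- Keep both properties and accumulate exactly. Under the conditions of Corollary 3.6, no alternative saves more than three bits.

These conclusions concern the worst-case width of deterministic adders. They do not estimate circuit area or how often violations occur on typical data.

## 6 Conclusion

In the classification of [1], only the adders that round the exact sum are both monotonic and order independent. We have shown that, once monotonicity refers to partial sums, this reflects a general restriction. Without a margin, the result must be a nondecreasing function of the exact sum. With any fixed margin smaller than the group size, an accurate order-independent adder for long sums still needs asymptotically more than half of a long accumulator, and Corollary 3.9 gives the exact fraction. A specification that asks for monotonic reductions should therefore say whether it means monotonicity in the addends or in the accumulator.

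## References

[1] M. Mikaitis, "Monotonicity of multi-term floating-point adders," *IEEE Trans. Comput.*, vol. 73, no. 6, pp. 1531–1543, 2024. arXiv:2304.01407.

[2] F. A. Khattak and M. Mikaitis, "Accurate models of NVIDIA tensor cores," arXiv:2512.07004.

[3] U. Kulisch, *Computer Arithmetic and Validity*, 2nd ed. De Gruyter, 2013.

[4] R. M. Neal, "Fast exact summation using small and large superaccumulators," arXiv:1505.05571.

[5] Y. Tao et al., "Correctly rounded architectures for floating-point multi-operand addition and dot-product computation," in *Proc. IEEE ASAP*, 2013.

[6] O. Desrentes, B. Dupont de Dinechin, and F. de Dinechin, "Exact fused dot product add operators," in *Proc. IEEE ARITH*, 2023.

[7] J. Demmel and H. D. Nguyen, "Parallel reproducible summation," *IEEE Trans. Comput.*, vol. 64, no. 7, 2015.

[8] W. Ahrens, J. Demmel, and H. D. Nguyen, "Algorithms for efficient reproducible floating point summation," *ACM Trans. Math. Softw.*, vol. 46, no. 3, 2020.

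[9] K. Alexandridis and G. Dimitrakopoulos, "Online alignment and addition in multi-term floating-point adders," arXiv:2410.21959.

[10] M. Mikaitis and W. Woolfenden, "Analysis and detection of stagnation in floating-point summation," arXiv:2610.10819.

[11] D. H. Krantz, R. D. Luce, P. Suppes, and A. Tversky, *Foundations of Measurement*, vol. I. Academic Press, 1971.

[12] D. M. Priest, "Algorithms for arbitrary precision floating point arithmetic," in *Proc. IEEE ARITH*, 1991.

[13] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[14] J.-M. Muller et al., *Handbook of Floating-Point Arithmetic*, 2nd ed. Birkhäuser, 2018.
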